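\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\d{{\rm d}}
\def\pr{{\rm pr}}
\def\<{\langle}
\def\>{\rangle}

\title{\bf A short proof of the general formula for information operators in semiparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficiency calculations in semiparametric models depend on an explicit expression for the
information operator. \citet{mao:2018} gave one for log-likelihoods that involve the nuisance
measure through an integral and through a linear functional of its log-density. We derive this
formula from a single mixed derivative of the log-likelihood over a plane in the parameter space.
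The proof has no auxiliary lemma and no separate case for probability measures. It identifies the
multiplier in the information operator as the density of the mean of the linear functional. It also
supplies a constant that is missing from the original statement for probability measures, and
without which that statement can fail.
\end{abstract}

\section{Introduction}
Let $\ell(s,t)$ be the log-likelihood of a smooth model with two real parameters. The density
$e^{\ell}$ integrates to one for every $(s,t)$, so its derivatives $\ell_te^{\ell}$ and
$(\ell_s\ell_t+\ell_{st})e^{\ell}$ integrate to zero. That is,
\begin{equation}\label{eq:bartlett}
E(\ell_t)=0,\hspace{8mm}E(\ell_s\ell_t)=-E(\ell_{st}),
\end{equation}
where subscripts indicate partial derivatives. These classical identities
\citep[see, e.g.,][]{bartlett:1953} turn the calculation of an information matrix into an exercise
in differentiation.

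Now take a semiparametric model
\begin{equation}\label{eq:model}
\{P_{\theta,\eta}:\theta\in\mathbb R^p,\ \eta\in H\}
\end{equation}
with densities $p_{\theta,\eta}$, in which $H$ is a nonparametric class either of positive finite
measures or of probability measures. We fix $(\theta,\eta)$ and drop it from subscripts where
possible. The tangent space $\dot H$ for $\eta$ is $L_2(\eta)$ for finite measures and its
mean-zero subspace $L_2^0(\eta)$ for probability measures. In either case, $(1+ta)\eta$ lies in $H$
when $a\in\dot H$ is bounded and $t$ is small. The score of this path is written $Ba$, and the
score for $\theta$ is written $\dot l$. As usual, the scores are square-integrable and
$B:\dot H\to L_2(P_{\theta,\eta})$ is a bounded operator, with adjoint $B^*$
\citep{bickel:1993,van:1998}. The nuisance block and the off-diagonal block of the information
matrix then become $B^*B$ and $B^*\dot l$.

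How these two objects are used depends on the structure of $B^*B$, of which \citet{mao:2018}
distinguishes two kinds.
\begin{description}
\item[] Category 1: $B^*B$ is a compact perturbation of a continuously invertible operator, so that
Fredholm theory applies. This is typical of right-censored data; see \citet{murphy:1995},
\citet{parner:1998}, and \citet{zeng:2006,zeng:2010}.
\item[] Category 2: $B^*B$ is itself compact, and one looks directly for a solution of
$B^*B\tilde a=B^*\dot l$. This is typical of interval-censored data; see \citet{huang:1996}.
\end{description}

Theorem 1 of \citet{mao:2018} gives formulas for $B^*\dot l$ and $B^*B$ that serve both categories.
Its proof rests on a lemma expressing $B^*$ through the derivative of a score along a path $\eta_t$
\citep[compare][\S 25.12]{van:1998}. The lemma is applied three times: to $\dot l$, to $Ba$ for
finite measures, and to $Ba$ for probability measures. In the last application $a$ does not remain
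in the tangent space at $\eta_t$, so it must be replaced by the moving direction
$a-\int a\,\d\eta_t$, which is differentiated as well. Related calculations for particular survival
models have been made with two-parameter paths by \citet[Appendix 3]{hirose:2018} and by
\citet[\S S5]{mohammad:2019}, the latter using the product $(1+sa)(1+tb)\eta$. A product of this
kind generally changes the total mass, and so is not available for probability measures.

In this paper, we work on the plane $\{\theta+sh,\,(1+sa+tb)\eta\}$. Unit mass is an affine
constraint, so the plane lies in the model for both types of $H$, and no direction has to move. The
two identities in \eqref{eq:bartlett} then yield the whole theorem: the first identifies the
multiplier in $B^*B$, and the second gives $B^*\dot l$ and $B^*B$ together. The formula is Mao's,
except for one constant that must be added for probability measures. We prove the original
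statement in every case in which it is true, and the corrected statement in all cases. Our
comparisons are with the 2018 preprint. We have not seen the text of the journal version
\citep{mao:2020} and do not know whether the constant appears there.

\section{The general formula}
The log-likelihoods in question are
\begin{equation}\label{eq:lik}
\log p_{\theta,\eta}=r(\theta)+f\left\{\int g(u;\theta)\,\d\eta(u)\right\}+L(\log\dot\eta).
\end{equation}
Here $\dot\eta$ is a density of $\eta$, the functions $r$, $f$, and $g$ are real-valued, $L$ is a
linear functional, and $r$, $f$, $g$, and $L$ may all depend on the data. We write $\dot r$ and
$\dot g$ for gradients in $\theta$, abbreviate $g(\cdot;\theta)$ to $g$, and let $\dot f$ and
$\ddot f$ be the first two derivatives of $f$ evaluated at $\int g\,\d\eta$.

Put $\<\phi,c\>=\int\phi c\,\d\eta$. For integrable $\phi$, define
\[\Pi\phi=\phi-\epsilon\<\phi,1\>,\]
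where $\epsilon=0$ if $\dot H=L_2(\eta)$ and $\epsilon=1$ if $\dot H=L_2^0(\eta)$. On $L_2(\eta)$
this is the orthogonal projection onto $\dot H$. Clearly $\Pi^2=\Pi$, and
$\<\Pi\phi,c\>=\<\phi,\Pi c\>$ for bounded $c$. The formula involves the four functions
\begin{equation}\label{eq:functions}
\begin{aligned}
\alpha(\cdot)&=-E\{\dot f\;\Pi\dot g(\cdot)\},&\hspace{3mm}
\beta(\cdot,u)&=-E\{\ddot f\;\Pi g(\cdot)\;\dot g(u)\},\\
\gamma(\cdot)&=-E\{\dot f\;\Pi g(\cdot)\}+\epsilon E\{L(1)\},&\hspace{3mm}
\kappa(\cdot,u)&=-E\{\ddot f\;\Pi g(\cdot)\;\Pi g(u)\}.
\end{aligned}
\end{equation}

We keep the standing convention of \citet[\S 2]{mao:2018}, under which scores are obtained by
pointwise differentiation and the interchanges of limit operations are permitted. Written out, what
we use is the following.

\begin{condition}[Smoothness]\label{cond:smooth}
For $h\in\mathbb R^p$ and bounded $a,b\in\dot H$, the log-likelihood at
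$\{\theta+sh,\,(1+sa+tb)\eta\}$ can be differentiated near the origin by the chain rule, once in
each of $s$ and $t$ and in either order. The derivatives can be moved inside $L$, inside the
integral against $\eta$, and inside the integral of the density. The expectations in
\eqref{eq:functions} are finite, and Fubini's theorem applies to their integrals against $\eta$.
\end{condition}

The main result is stated next and proved in full in the Appendix.

\begin{theorem}\label{thm:main}
Let model \eqref{eq:model} have log-likelihood \eqref{eq:lik} and satisfy Condition
\ref{cond:smooth}. Then, for bounded $a\in\dot H$,
\begin{align}
\dot l&=\dot r+\dot f\<\dot g,1\>,\hspace{8mm}Ba=\dot f\<g,a\>+L(a),\label{eq:scores}\\
B^*\dot l&=\int\beta(\cdot,u)\,\d\eta(u)+\alpha,\label{eq:cross}\\
B^*Ba&=\Pi(\gamma a)+\int\kappa(\cdot,u)a(u)\,\d\eta(u).\label{eq:info}
\end{align}
Moreover, for every bounded function $c$,
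\begin{equation}\label{eq:mean}
E\{L(c)\}=\<\gamma,c\>.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:unbounded}
Unbounded directions follow by continuity. For $a\in\dot H$, the bounded directions
$a_n=\Pi\{aI(|a|\le n)\}$ tend to $a$ pointwise and in $L_2(\eta)$, and
$|a_n|\le|a|+\<|a|,1\>$. Since $B$ is bounded, dominated convergence gives \eqref{eq:info} whenever
$\gamma a\in L_1(\eta)$ and $\kappa(\cdot,u)a(u)\in L_1(\eta\times\eta)$. This covers all of
$\dot H$ if $\gamma$ and $\kappa$ are square-integrable. The formula for $Ba$ extends likewise when
$ga$ is integrable, with $L(a)$ understood as the limit in probability of $L(a_n)$.
\end{remark}

\begin{remark}\label{rem:vector}
The proof is unchanged for vector-valued $g$, if $\dot f$ is read as a linear form and $\ddot f$ as
a bilinear form. The differentiation is done at a fixed data point, so the dimension of $g$ may
depend on the data.
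\end{remark}

When $\epsilon=0$, equations \eqref{eq:scores}--\eqref{eq:info} are exactly those of
\citet[Theorem 1]{mao:2018}. When $\epsilon=1$, the operator $\Pi$ performs all the centering
prescribed there, and the only difference is the term $E\{L(1)\}$ in $\gamma$. This term cannot be
left out.

\begin{proposition}\label{prop:constant}
In the setting of Theorem \ref{thm:main}, let $\dot H=L_2^0(\eta)\ne\{0\}$. Formula
\eqref{eq:info} remains valid after $E\{L(1)\}$ is deleted from $\gamma$ if and only if
$E\{L(1)\}=0$.
\end{proposition}
\begin{proof}
Since $\Pi a=a$, the deletion subtracts $E\{L(1)\}a$ from the right side of \eqref{eq:info}.
\end{proof}

For an example that can be checked without the theorem, observe independent $Y\sim N(\theta,1)$ and
$Z\sim\eta$, with $\eta$ nondegenerate. Then \eqref{eq:lik} holds with $f=g=0$ and $L(c)=c(Z)$. We
have $Ba=a(Z)$ and $E(Ba\,Bb)=\<a,b\>$, so $B^*B$ is the identity. Formula \eqref{eq:info} agrees,
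with $\gamma=E\{L(1)\}=1$ and $\kappa=0$. Without the constant it would give $B^*B=0$.

If $\kappa$ is square-integrable, the integral operator in \eqref{eq:info} is compact. The model
then falls in Category 1 when $\gamma$ lies between two positive constants, and in Category 2 when
$\gamma$ vanishes. By \eqref{eq:mean}, both properties can be read off from $L$ alone. The next
result contains Proposition 1 of \citet{mao:2018}, which treats $L\equiv0$, and adds a converse.

\begin{corollary}\label{cor:mean}
In the setting of Theorem \ref{thm:main}, $\gamma=0$ $\eta$-almost everywhere if and only if
$E\{L(c)\}=0$ for all bounded $c$. If $L(c)=\int c\,\d N$ for a data-dependent positive measure
$N$, then $\gamma$ is the density of the mean measure of $N$ with respect to $\eta$, and it
vanishes if and only if $N=0$ almost surely.
\end{corollary}
\begin{proof}
For the first assertion, use \eqref{eq:mean}, taking $c={\rm sign}\,\gamma$ for sufficiency. For
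the second, let $c$ range over indicator functions.
\end{proof}

\section{Applications}
\subsection{The Cox model and transformation models}
Let $N$ count the observed events on $[0,\tau]$, let $Y$ be the at-risk process, and let $Z$ be a
predictable covariate process. In the models of \citet{zeng:2006}, the nuisance parameter is a
baseline cumulative intensity $\Lambda$ with density $\lambda$, and $N$ has compensator $G\{A(t)\}$,
where $G$ is known and $A(t)=\int_0^tY(u)\exp\{\theta^\T Z(u)\}\,\d\Lambda(u)$. Writing $\dot G$
for the derivative of $G$, the log-likelihood is
\[\int_0^\tau\left[\theta^\T Z(t)+\log\dot G\{A(t)\}+\log\lambda(t)\right]\d N(t)-G\{A(\tau)\}.\]
It involves $A$ at finitely many times, so Remark \ref{rem:vector} applies, with
$L(c)=\int c\,\d N$. By Corollary \ref{cor:mean}, the multiplier is the mean intensity of $N$
relative to $\Lambda$:
\[\gamma(t)=E\left[Y(t)\exp\{\theta^\T Z(t)\}\dot G\{A(t)\}\right].\]
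\citet[\S 3.2]{mao:2018} reaches this expression by computing $\dot f$ and then combining the two
resulting terms. Here $f$ need not be differentiated. The Cox model is the case $G(x)=x$. Under
interval censoring no value of $\lambda$ enters the likelihood, so $L\equiv0$ and $\gamma=0$.

\subsection{Regression models with missing covariates}
Let $Z\sim\eta$, and let $Y$ have conditional density $p_\theta(y\mid z)$ relative to a measure
$\nu$. We always observe $Y$ and a discrete summary $X=\mathcal G(Z)$. We also observe $Z$ when an
indicator $R$ equals one, where $\pr(R=1\mid Y,Z)=\pi(Y,X)$. The log-likelihood has the form
\eqref{eq:lik} with
\[L(c)=Rc(Z),\hspace{5mm}f(x)=(1-R)\log x,\hspace{5mm}
g(u)=p_\theta(Y\mid u)I\{\mathcal G(u)=X\}.\]
Corollary \ref{cor:mean} gives at once
\begin{equation}\label{eq:missing}
\gamma(z)=\pr(R=1\mid Z=z)=\int\pi\{y,\mathcal G(z)\}p_\theta(y\mid z)\,\d\nu(y).
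\end{equation}

This model provides a second check on the constant. Because $\<g,1\>$ is the density of $(Y,X)$ at
the observed point, $E\{\dot fg(z)\}=\pr(R=0\mid Z=z)$ and $E\{\dot f\<g,1\>\}=\pr(R=0)$. Hence
\[-E\{\dot f\;\Pi g(z)\}=\pr(R=1\mid Z=z)-\pr(R=1),\]
which equals \eqref{eq:missing} only after $E\{L(1)\}=\pr(R=1)$ is added. The multiplier reported
for this model by \citet[\S 3.4]{mao:2018} is \eqref{eq:missing}, in agreement with the corrected
formula.

\section{Remarks}
Both the original proof and the present one come down to the fact that a density integrates to one.
The saving comes from the choice of submodel. Scores need not be followed from one point of $H$ to
another, so tangent spaces at neighboring points play no part, and three differentiations of
scores are replaced by one. The choice also accounts for the shape of the operator. On a plane,
$\int g\,\d\eta$ is affine in the nuisance directions, so curvature in these directions has just
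two sources. The curvature of $f$ produces the integral operator, and the curvature of the
logarithm inside $L$ produces the multiplication operator.

The ingredients are familiar in special cases. Linear perturbations of $\eta$ are standard
\citep[Ch.~25]{van:1998}. For counting processes, the term $L(ab)$ in the proof corresponds to the
diagonal part of the observed information when the jumps of $\Lambda$ are treated as parameters
\citep{murphy:1995,parner:1998}. In the same setting, \eqref{eq:mean} is the population version of
the Breslow-type equation for the nonparametric maximum likelihood estimator; see
\citet{zeng:2010} and \citet[equation (3.20)]{mohammad:2019}. What we add is the observation that
this equation, applied to the product $ab$, yields the general formula for both types of nuisance
measure at once.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:main}]
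Take $h\in\mathbb R^p$ and bounded $a,b\in\dot H$. For small $s$ and $t$, the point
$\{\theta+sh,\,(1+sa+tb)\eta\}$ lies in the model, and its log-likelihood is, up to a term free of
$(s,t)$,
\[\ell(s,t)=r(\theta+sh)+f\big\{\<g(\cdot;\theta+sh),\,1+sa+tb\>\big\}+L\{\log(1+sa+tb)\}.\]
At the origin, the chain rule gives
\begin{align*}
\ell_s&=h^\T\big(\dot r+\dot f\<\dot g,1\>\big)+\dot f\<g,a\>+L(a),\\
\ell_{st}&=\ddot f\,\big(h^\T\<\dot g,1\>+\<g,a\>\big)\<g,b\>+\dot f\,h^\T\<\dot g,b\>-L(ab).
\end{align*}
The first line is \eqref{eq:scores}. Thus $\ell_s=h^\T\dot l+Ba$, and similarly $\ell_t=Bb$.

For bounded $c$, the identity $E(\ell_t)=0$ with $b=\Pi c$ reads
\[0=E\big\{\dot f\<\Pi g,c\>+L(c)-\epsilon L(1)\<1,c\>\big\}=E\{L(c)\}-\<\gamma,c\>.\]
This is \eqref{eq:mean}. In particular, $E\{L(ab)\}=\<\gamma a,b\>$ for all bounded $a,b\in\dot H$.

A function paired with $a$ or $b$ may be replaced by its image under $\Pi$. The identity
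$E(\ell_s\ell_t)=-E(\ell_{st})$ therefore reads
\[\big\<B^*(h^\T\dot l+Ba),\,b\big\>=\Big\<\int\big\{h^\T\beta(\cdot,u)+\kappa(\cdot,u)a(u)\big\}
\,\d\eta(u)+h^\T\alpha+\Pi(\gamma a),\ b\Big\>.\]
The difference $\phi$ of the two functions paired with $b$ satisfies $\Pi\phi=\phi$, so the choice
$b=\Pi({\rm sign}\,\phi)$ gives $\int|\phi|\,\d\eta=0$. Setting $a=0$ yields \eqref{eq:cross}, and
setting $h=0$ yields \eqref{eq:info}.
\end{proof}

\end{document}
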